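# Compressive Recovery on Perturbed Graphs: A Cryptographic Lower Bound for Efficient Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a signal made of $s$ Laplacian eigenvectors, with simple eigenvalues, of an $n$-node graph in which $d$ edges are wrongly specified. Exhaustive search recovers it stably from $O((s+d)\log n)$ noisy Gaussian measurements. We show that, assuming local pseudorandom generators of polynomial stretch, polynomial-time decoders need $\Omega(sd)$ such measurements at a constant noise level. The hard graphs are connected and unweighted with bounded degree, and $s$ may be as large as any fixed power of $d$. For $s=d$, exhaustive search uses $O(\sqrt{n\log n})$ measurements and efficient decoders need $\Omega(n/\log n)$. Hardness of factoring Blum integers gives the bound $\Omega(sd^{1-\alpha})$ for each fixed $\alpha>0$. These bounds hold even if the decoder is given a list of $2d$ suspect edges. Given such a list and inverse-polynomial spectral gaps, we present an efficient decoder that uses $O(sd\log^2 n)$ measurements on every graph. For band-limited signals it uses only $O(s+d\log^2 n)$.

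## I. Introduction

A signal with a sparse Graph Fourier Transform (GFT) can be recovered from few linear measurements when the graph is known. Ghosh and Rajwade [1] introduced *Compressive Perturbed Graph Recovery* (CPGR), in which only a *nominal* graph is known. It differs from the *actual* graph in at most $d$ edges. Their brute-force decoder tries $n^{O(d)}$ graphs and needs only about $d\log n$ additional measurements to choose among them. Their polynomial-time decoder, Greedy Edge Selection (GES), has a guarantee for individual steps but none for the final output. They leave efficient identification of all the perturbations as future work.

We ask whether any efficient decoder can approach the measurement count of brute force. Under standard cryptographic assumptions none can, because each wrong edge can cost it a measurement *for each active frequency*. Our contributions are as follows.

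- We construct bounded-degree graphs in which $s$ eigenvectors evaluate $s$ arbitrary branching programs on the same $d$ unknown edge deletions (Theorem 1). This needs no assumption.
- Assuming local pseudorandom generators, we deduce an $\Omega(sd)$ lower bound at constant noise, for polynomially bounded $s$. Inverse-polynomial noise and adaptive measurements of bounded norm lower this bound by only a logarithmic factor. Factoring gives a slightly weaker bound (Theorem 2).
- Under either assumption, we show that finding *any* nearby graph that sparsifies the signal is hard, even when the whole signal is observed with inverse-polynomial noise (Theorem 3).
- Given a list of $O(d)$ suspect edges and inverse-polynomial spectral gaps, we match the lower bound within a factor $O(\log^2 n)$. Under the same conditions, band-limited signals avoid the product $sd$ (Theorem 4).

Sec. II states the problem and reviews earlier work. Sec. III gives the constructions and theorems, and Sec. IV concludes. The theorems are proved in the supplementary material.

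## II. Problem Statement

Let $\mathcal G_{\rm nom}$ and $\mathcal G_{\rm act}$ be unweighted graphs on the same $n$ nodes that differ in at most $d$ edges. Their combinatorial Laplacians are $L_{\rm nom}$ and $L_{\rm act}$. We observe
$$y=\Phi x^*+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I_m).$$
In the *Gaussian design*, $\Phi$ has i.i.d. $\mathcal N(0,1)$ entries. In the *adaptive design*, the decoder picks each row, of norm at most $\sqrt n$, after seeing the earlier measurements. As in the experiments of [1], the decoder may receive a *suspect list* $\Omega$ of node pairs that contains all the perturbations.

An eigenvalue is *$\gamma$-isolated* if it is simple and at distance at least $\gamma$ from all others. Order the eigenvalues of $L_{\rm act}$ increasingly. The signal $x^*$ has *type $(s,b,\gamma)$* if it lies in the span of the eigenvectors indexed by a set $S$ such that:

- $|S|\le s$, and $S$ consists of at most $b$ runs of consecutive indices;
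- the eigenvalues indexed by $S$ are at distance at least $\gamma$ from the rest.

A combination of $s$ eigenvectors with $\gamma$-isolated eigenvalues has type $(s,s,\gamma)$. A band-limited signal with gap $\gamma$ at the band edge has type $(s,1,\gamma)$.

A decoder is *efficient* if it is a randomized circuit of size polynomial in $n$ that reads its inputs to polynomially many bits. It may depend arbitrarily on $\mathcal G_{\rm nom}$, $\Omega$ and the parameters. This covers finite-precision GES with a parameter grid of polynomial size.

**Problem 1 (Efficient CPGR).** How many measurements does an efficient decoder need to estimate $x^*$?

If NP had polynomial-size circuits, exhaustive search could be carried out efficiently, so we need a hardness assumption. We use either of the following. "Indistinguishable" means that every polynomial-size circuit family has advantage $o(1)$.

**Assumption 1 (Local generators).** For some constant $\tau_0>0$ there are maps $\{0,1\}^\kappa\to\{0,1\}^{\lceil\kappa^{1+\tau_0}\rceil}$ in which each output bit depends on $O(1)$ input bits, and whose output on a uniform seed is indistinguishable from uniform.

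**Assumption 2 (Pseudorandom branching programs).** There are distributions over branching programs of size $\kappa^{O(1)}$ on $\kappa$ input bits that are indistinguishable, given oracle access, from random Boolean functions.

Assumption 1 goes back to Goldreich [2] and is one of the assumptions used in [3]. Naor and Reingold [4] constructed pseudorandom functions in $\mathrm{TC}^0$ from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption. Functions in $\mathrm{TC}^0$ have polynomial-size branching programs. So either hypothesis, taken against circuits, implies Assumption 2.

### A. Related Work

**Recovery of Graph Signals:** The closest work is [1]. For a known graph, sampling lower bounds appear in [5] and algorithms for sparse-spectrum signals in [6]. Ceci and Barbarossa [7] correct a few edges from an uncompressed band-limited signal. Silva et al. [8] prove NP-hardness of choosing an optimal graph wavelet basis. We know of no earlier computational lower bound on the number of measurements in CPGR.

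**Computational Gaps:** Deriving hardness of learning from cryptography is classical [9], and local generators are used for this purpose in [10]. Evidence for a gap in sparse regression with correlated designs is given in [11]. Our final reduction follows the usual cryptographic pattern. The new step is to place about $sd$ pseudorandom bits in $s$ eigenvectors using only $d$ unknown edges.

**Computation by Eigenvectors:** Merris [12] observed that an eigenvector survives the addition of an edge on whose ends it takes equal values. Childs, Gosset and Webb [13] encode circuits in ground states by joining copies of one unweighted graph, and we borrow that idea. Evaluating a program by connectivity in a forest is standard [14]. Decay of high-frequency eigenvectors along paths is studied in [15]. Our construction runs many computations at different frequencies on one shared input, and suppresses their intermediate values.

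**Structured Decoding:** Our decoder is projected gradient descent on a union of subspaces [16]. Its subspaces draw on Krylov approximation of low-rank updates [17] and on the dyadic splitting of multipole methods [18].

## III. Method

### A. Recovery by Exhaustive Search

The singular values of an $m\times D$ standard Gaussian matrix, $D\le m$, lie within $\sqrt D+\theta$ of $\sqrt m$ with probability at least $1-2e^{-\theta^2/2}$ [19, Thm. II.13]. Consider $J$ subspaces $U$ of dimension at most $D$, with orthogonal projections $P_U$. If $m\ge C(D+\ln J)$, a union bound shows that with probability $1-e^{-\Omega(m)}$ they all satisfy
$$\|P_U(m^{-1}\Phi^T\Phi-I)P_U\|\le 1/4. \tag{1}$$
With probability of the same form, $\|\eta\|\le2\sigma\sqrt m$.

Suppose that $x^*$ combines at most $s$ eigenvectors with simple eigenvalues. Minimize $\|y-\Phi x\|$ over all such signals on all candidate graphs. This is a search over $n^{O(s+d)}$ subspaces, and the minimizer satisfies $\|\Phi(\hat x-x^*)\|\le2\|\eta\|$. Applying (1) to sums of two subspaces gives $\|\hat x-x^*\|\le5\sigma$ once $m\ge C(s+d)\log n$. This least-squares version of the brute-force method of [1] is our benchmark.

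### B. Graphs Whose Eigenvectors Evaluate Programs

**Programs:** There are $d$ *switches* and two *sinks* $\oplus,\ominus$, together called *targets*. A *program family* specifies, for each $a\in[s]$:

- a target $\mathrm{next}_a(i,e)$ for each switch $i$ and bit $e$, with no directed cycle;
- a target $\mathrm{start}_a(j)$ for each $j\in[q]$.

Given $z\in\{0,1\}^d$, follow $i\mapsto\mathrm{next}_a(i,z_i)$ from $\mathrm{start}_a(j)$. Let $F_{a,j}(z)\in\{\pm1\}$ be the sign of the sink reached.

**The cell:** Let $s=2^h\ge2$, identify $[s]$ with $\{0,1\}^h$, and fix a length $t$. We first build a tree $T$. Take a complete binary tree of depth $h$, with root $u$ and leaves indexed by $[s]$. Attach to $u$ a path of $t$ new nodes ending at $w$. For each $a$, add a *hub* $c_a$ with:

1. a path to leaf $a$ that has $3t$ nodes, counting the leaf but not the hub, and whose first node is called $r_a$;
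2. a pendant path of $3t$ nodes ending at $p_a$;
3. a *tail*, which is a pendant path of $h+1$ nodes whose $i$-th node, for $i\le h$, carries an extra leaf exactly when $a_i=1$;
4. seventeen pendant leaves.

In $T$, hubs have degree 20 and all other nodes have degree at most 3. The *cell* $Q$ consists of $T$, a mirror copy $\bar T$, and the edges $c_a\bar c_a$. Its *ports* are $u,\bar u,w$ and the nodes $p_a$.

The tails tune the hubs to distinct frequencies. Every frequency reaches $u$, $\bar u$ and $w$. Port $p_a$ receives frequency $a$ far more strongly than the other hub frequencies.

**The graph:** Take $N\ge3d+2q+2$ cells. Use one for each target, a *branch cell* $(i,e)$ for each switch and bit, and a *reader* and an *output* for each $j\in[q]$. The remaining cells are *idle*. Add the following edges.

- **(E1)** For each $a$ and each target $X$, run a path through the ports $p_a$ of these cells: $X$, the branch cells with $\mathrm{next}_a(i,e)=X$, the readers with $\mathrm{start}_a(j)=X$, and, if $X=\oplus$, the idle cells.
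- **(E2)** Join $u$ in $\oplus$ to $\bar u$ in $\ominus$.
- **(E3)** Join $u$ in reader $j$ to $w$ in output $j$.
- **(E4)** Join $u$ in switch $i$ to $u$ in $(i,0)$ and to $u$ in $(i,1)$.

The result is $\mathcal G_{\rm nom}$, and $\Omega$ is the set of $2d$ edges (E4). The graph $\mathcal G_z$ is obtained by deleting the edge from $i$ to $(i,1-z_i)$ for every $i$. All these graphs have maximum degree 21.

The edges (E3) act as amplifiers. An eigenvector of the cell is much smaller at $w$ than at $u$, so the output cells end up holding nearly all the energy.

### C. Piecewise Krylov Decoding

Now take any nominal graph and any suspect list of size $\omega\ge1$, with signed incidence matrix $B_\Omega\in\mathbb R^{n\times\omega}$. For signal type $(s,b,\gamma)$ and accuracy $\epsilon$, set
$$\ell=\lceil\log_2(n/\epsilon)\rceil,\qquad k=\Big\lceil \frac{s}{\ell\omega}+b\big(5+2\log_2(n/\gamma)\big)\Big\rceil .$$
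Fix an orthonormal eigenbasis of $L_{\rm nom}$, ordered by eigenvalue. For an interval $I$ of indices, let $P_I$ project onto its eigenvectors, and define
$$\mathcal K_I=\begin{cases}\operatorname{range}P_I,&|I|\le\ell\omega,\\ \sum_{i=0}^{\ell-1}\operatorname{range}(L_{\rm nom}^iP_IB_\Omega),&|I|>\ell\omega.\end{cases}$$
Let $\mathcal M$ be the union of all sums of spaces $\mathcal K_I$ over at most $k$ disjoint intervals.

> **Algorithm 1: Piecewise Krylov Decoding**
>
> **Input:** $y,\Phi,\mathcal G_{\rm nom},\Omega,s,b,\gamma,\epsilon$.
>
> 1. Set $x\leftarrow0$.
> 2. Repeat $\ell$ times: compute $\tilde x=x+m^{-1}\Phi^T(y-\Phi x)$, and replace $x$ by a point of $\mathcal M$ nearest to $\tilde x$.
> 3. Return $\hat x=x$.

**Running time:** Disjoint intervals give orthogonal spaces. Finding a nearest point therefore means choosing at most $k$ disjoint intervals of largest total weight, where $I$ has weight $\|P_{\mathcal K_I}\tilde x\|^2$. Given the $O(n^2)$ weights, dynamic programming over the last index and the number of intervals takes $O(kn^2)$ steps. No perturbed graph is diagonalized.

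### D. Recovery Guarantees and Bounds

**Theorem 1 (Eigenvectors Evaluate Programs).** There are absolute constants $C_0,C_1$ with the following property. Take any program family with $s=2^h\ge2$, any $N\ge3d+2q+2$, and $0<\delta<1$. Put $\nu=sN$ and $t=\lceil C_0\ln(\nu/\delta)\rceil$, so that $n=\Theta(\nu t)$. Then there are orthonormal vectors $\varphi_{a,j}$, independent of $z$, such that every $\mathcal G_z$ is connected and has $s$ distinct $(\delta/\nu)^{C_1}$-isolated eigenvalues, with unit eigenvectors $v_a$ satisfying
$$\Big\|v_a-q^{-1/2}\sum_{j=1}^qF_{a,j}(z)\varphi_{a,j}\Big\|\le\delta .$$

**Theorem 2 (Lower Bound for Efficient Decoders).** Suppose Assumption 1 or 2 holds. Fix $A\ge2$ and $0<\alpha<1$, and let $d\to\infty$ with
$$2\le s\le d^A,\qquad 7d\le N\le d^A,\qquad d^{-A}\le\sigma\le1 .$$
There are a nominal graph of maximum degree 21 on $n=\Theta(sN\log d)$ nodes, a list $\Omega$ of $2d$ edges, a number $K$, and a distribution of pairs $(\mathcal G_{\rm act},x^*)$ such that:

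1. $K=\Omega(sd)$ under Assumption 1, and $K=\Omega(sd^{1-\alpha})$ under Assumption 2.
2. $\mathcal G_{\rm act}$ is connected and results from deleting $d$ edges of $\Omega$.
3. $x^*$ is a unit-norm combination of at most $s$ eigenvectors of $L_{\rm act}$ with $n^{-O(1)}$-isolated eigenvalues.
4. Every efficient decoder satisfies
$$\mathbb E\|\hat x-x^*\|^2\ \ge\ 1-\frac{m\ln(1+\beta/\sigma^2)}{K}-o(1), \tag{2}$$
where $\beta=1$ for the Gaussian design and $\beta=n$ for the adaptive design.

The implied constants depend only on $A$, $\alpha$ and the assumption.

The estimate $\hat x=0$ already has error 1. For example, take $s=d$, $N=7d$ and $\sigma=0.01$. Exhaustive search reaches relative error $0.05$ with $O(\sqrt{n\log n})$ Gaussian measurements. Under Assumption 1, an efficient decoder with $o(n/\log n)$ of them is asymptotically no better than returning zero.

The same instances make it hard to correct the graph even without compression.

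**Theorem 3 (Hardness of Graph Correction).** In the setting of Theorem 2, give an efficient algorithm the vector $x^*+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I_n)$. Suppose it outputs a graph within $d'$ edge changes of $\mathcal G_{\rm nom}$, and the indices of $s'$ simple Laplacian eigenvalues of that graph. Let $P$ project onto their eigenvectors. If $(s'+d')\ln n\le K/200$, then
$$\Pr\big[\|Px^*\|\ge1/2\big]=o(1).$$

The actual graph achieves $\|Px^*\|=1$ with $d$ changes and at most $s$ frequencies. Under Assumption 1, efficient algorithms fail even when allowed a small constant times $sd/\log n$ of each.

**Theorem 4 (Piecewise Krylov Recovery Guarantee).** Let $0<\epsilon,\gamma\le1$. Take any nominal graph on $n\ge2$ nodes, any list of $\omega$ pairs containing all the perturbations, and any $x^*$ of type $(s,b,\gamma)$. In the Gaussian design, if
$$m\ge C\big(s+b\,\omega\log(n/\gamma)\log(n/\epsilon)\big),$$
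then Algorithm 1 satisfies $\|\hat x-x^*\|\le C(\epsilon\|x^*\|+\sigma)$ with probability $1-e^{-\Omega(m)}$. Here $C$ is an absolute constant.

For $\omega=2d$ and inverse-polynomial $\gamma$ and $\epsilon$, this is $O(sd\log^2n)$ measurements. So the $\Omega(sd)$ bound cannot be raised by more than $O(\log^2 n)$ in this class.

**Remark on band-limited signals:** With the same parameters and $b=1$, the count falls to $O(s+d\log^2n)$. The product $sd$ thus comes from allowing arbitrary spectral supports, which is the feature that separates the model of [1] from the band-limited one.

## IV. Conclusion and Future Work

With a list of $2d$ suspects, inverse-polynomially isolated eigenvalues and small constant noise, efficient CPGR is possible from $O(sd\log^2n)$ Gaussian measurements. Under Assumption 1 it requires $\Omega(sd)$ in the range of Theorem 2, although exhaustive search needs only $O((s+d)\log n)$.

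Three questions remain. (1) Our hard graphs are specially constructed, and we prove no lower bound for lattices or for the random graphs tested in [1]. (2) Our lower bound needs at least inverse-polynomial noise, so it does not cover exact measurements. (3) Without a suspect list the lower bound still holds, but we have no matching algorithm.

# Supplementary Material

## V. Proof of Theorem 1

In this section, $X\lesssim Y$ means $X\le\nu^CY$ for an absolute constant $C$ that does not depend on $C_0$. We choose $C_0$ last, large enough that each exponential decay in $t$ below outweighs these factors. Put $g=s^{-10}/8$.

**Lemma 1 (Spectrum of the Cell).** The Laplacian $L_Q$ has $s$ distinct $g$-isolated eigenvalues $\lambda_a\in[22,24]$, with unit eigenvectors $\varphi_a$, such that:

1. $\varphi_a(\bar u)=-\varphi_a(u)$;
2. $|\varphi_a(u)|,|\varphi_a(p_a)|\gtrsim24^{-3t}$, and $|\varphi_a(p_{a'})|\lesssim16^{-9t}$ for $a'\ne a$;
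3. the ratio $\rho_a=\varphi_a(w)/\varphi_a(u)$ satisfies $24^{-t}\le|\rho_a|\le16^{-t}$.

Moreover, any unit vector in the span of the eigenvectors with eigenvalue above 6 has magnitude $\lesssim14^{-3t}$ at every port.

*Proof.* **Reduction to the hubs.** On vectors that are even under the mirror symmetry, $L_Q$ acts as $L_T$. On odd vectors it acts as $L_T$ with 2 added to the diagonal entry of each hub.

Let $H$ be the principal submatrix of $L_T$ on the non-hubs, and let $W$ be the adjacency matrix between non-hubs and hubs. Then $0\preceq H\preceq6I$ and $W^TW=20I$. For $\lambda>6$, put
$$R=(\lambda I-H)^{-1},\qquad \Sigma(\lambda)=W^TRW .$$
A vector with hub part $\psi$ satisfies the eigenvalue equation exactly when
$$\text{its non-hub part is }-RW\psi,\qquad(\lambda-D)\psi=\Sigma(\lambda)\psi, \tag{3}$$
where $D=20$ in the even case and $D=22$ in the odd case. We have $0\prec\Sigma\preceq\frac{20}{\lambda-6}I$. So even eigenvalues above 6 lie in $[20,21.5]$, and odd ones lie in $[22,23.25]$.

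**Entries of $R$.** The non-hubs induce a forest, and $R_{ij}=0$ across its components. If $i$ and $j$ are joined by a path with node set $\pi$, the cofactor formula gives
$$|R_{ij}|=\frac{\det(\lambda I-H)_{\setminus\pi}}{\det(\lambda I-H)},$$
where the subscript deletes the rows and columns in $\pi$. Delete these nodes one at a time, from $i$ to $j$. Each ratio of consecutive determinants is a diagonal entry of the inverse of a principal submatrix of $\lambda I-H$. Hence
$$|R_{ij}|\text{ is a product of }|\pi|\text{ factors, each in }\big[\lambda^{-1},(\lambda-6)^{-1}\big]. \tag{4}$$

**Separation of the frequencies.** Let $\lambda\in[22,24]$. For $a\ne a'$, (4) gives $|\Sigma_{aa'}|=|R_{r_ar_{a'}}|\le16^{-6t}$.

The neighbours of $c_a$ lie in different components of the forest, so $\Sigma_{aa}$ is the sum of their diagonal entries in $R$. By symmetry, only the term from the tail depends on $a$. Restrict $\lambda I-H$ to the part of the tail from its $i$-th node onward, and let $\tau_i^a\in[1/24,1/16]$ be the diagonal entry of the inverse at that node. The tail term is $\tau_1^a$, and Schur complementation gives
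$$1/\tau_i^a=\lambda-2-a_i\Big(1+\frac1{\lambda-1}\Big)-\tau_{i+1}^a\qquad(i\le h).$$
At the first index $i$ where $a$ and $a'$ differ, these reciprocals differ by at least $1/2$. So $|\tau_i^a-\tau_i^{a'}|\ge24^{-2}/2$. Each step toward the hub multiplies the difference by at least $24^{-2}$. Therefore
$$|\Sigma_{aa}-\Sigma_{a'a'}|\ge24^{-2h}/2\ge4g .$$

Put $M(\lambda)=(\lambda-22)I-\Sigma(\lambda)$. Its diagonal entries are $4g$-separated, so their order is constant on $[22,24]$. Its off-diagonal part has norm at most $s16^{-6t}\le g$. Let $\mu_a(\lambda)$ be the eigenvalue of $M$ whose position in sorted order equals that of $M_{aa}$ among the diagonal entries. Weyl's inequality gives $|\mu_a-M_{aa}|\le g$, so the $\mu_a$ are $2g$-separated.

The derivative $M'=I+W^TR^2W$ lies between $I$ and $2I$. Thus each $\mu_a$ has difference quotients in $[1,2]$. Since $M(22)\prec0\prec M(24)$, each $\mu_a$ has exactly one zero $\lambda_a$, and these zeros are $g$-separated. By (3), they are all the odd eigenvalues above 6, and each is simple. Even eigenvalues are at most $21.5$, so each $\lambda_a$ is $g$-isolated.

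**Values at the ports.** Item 1 holds because $\varphi_a$ is odd. Let $\psi$ be its hub part on $T$. At $\lambda=\lambda_a$ we have $|M_{aa}|\le g$, so $|M_{a'a'}|\ge3g$ for $a'\ne a$. Row $a'$ of $M\psi=0$ gives
$$|\psi_{a'}|\le s16^{-6t}/(3g)\lesssim16^{-6t}.$$
Also $\frac12=\|\psi\|^2+\|RW\psi\|^2\le(1+\frac{20}{256})\|\psi\|^2$. It follows that $|\psi_a|\ge1/2$ and $|\sum_{a'}\psi_{a'}|\ge1/4$.

By (3) and (4), $|\varphi_a(p_{a'})|$ equals $|\psi_{a'}|$ times a number in $[24^{-3t},16^{-3t}]$, for every $a'$ including $a$. The symmetry of the binary tree gives
$$\varphi_a(u)=-R_{r_au}\sum_{a'}\psi_{a'},\qquad \varphi_a(w)=-R_{r_aw}\sum_{a'}\psi_{a'} .$$
The product (4) for $R_{r_au}$ has $3t+h$ factors, and $24^{-h}\ge s^{-5}$. The product for $R_{r_aw}$ consists of these factors and $t$ more. This proves items 2 and 3.

Finally, interlacing shows that at most $2s$ eigenvalues of $L_Q$ exceed 6. Each of them is at least 20. Choose orthonormal eigenvectors for them that are even or odd. By (3) and (4), each has magnitude at most $s14^{-3t}$ at any port. The Cauchy–Schwarz inequality gives the last claim. ∎

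We now prove Theorem 1. Fix $z$ and $a$. The Laplacian of $\mathcal G_z$ is
$$L=L_0+BB^T,\qquad L_0=I_N\otimes L_Q,$$
where $B$ is the incidence matrix of the edges between cells. There are $O(\nu)$ such edges, and each node meets at most two, so $\|B\|^2\le4$.

Call such an edge *active* unless it belongs to (E1) for an index other than $a$. Active edges lead from switch $i$ through $(i,z_i)$ to $\mathrm{next}_a(i,z_i)$, and hence eventually to a sink. Every branch cell, reader and idle cell is linked to a target by active edges, and the sinks are joined. So active edges among the non-output cells connect all of them. With (E3), this shows that $\mathcal G_z$ is connected.

**An approximate eigenvector.** Give each target the sign of the sink that it reaches in program $a$. Give each other non-output cell the sign of the target on whose active (E1) path it lies. Define
$$\tilde v=\begin{cases}q^{-1/2}F_{a,j}(z)\,\varphi_a&\text{on output }j,\\ q^{-1/2}\rho_a\cdot(\text{sign of the cell})\cdot\varphi_a&\text{on any other cell.}\end{cases}$$
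Then $L_0\tilde v=\lambda_a\tilde v$ and $\|\tilde v\|\ge1$.

The vector $\tilde v$ takes equal values at the two ends of every active edge. For (E1) and (E4) the signs agree. For (E2) use item 1 of Lemma 1, and for (E3) use the definition of $\rho_a$. Inactive edges meet only non-output cells, and by items 2 and 3 the values at their ends are $\lesssim16^{-10t}$ in magnitude. Thus
$$\|(L-\lambda_aI)\tilde v\|=\|BB^T\tilde v\|\lesssim16^{-10t}. \tag{5}$$

**Isolation.** Decompose $\mathbb R^n$ into spectral subspaces $E_{\rm low},E_-,E_0,E_+$ of $L_0$, for eigenvalues in $[0,6]$, $(6,\lambda_a-g]$, $\{\lambda_a\}$ and $[\lambda_a+g,\infty)$ respectively. The last claim of Lemma 1 gives
$$\|B^Tx\|^2\le(g/4)\|x\|^2\qquad(x\perp E_{\rm low}). \tag{6}$$
For $x=x_{\rm low}+x_-$, we therefore have
$$\begin{aligned}x^TLx&\le6\|x_{\rm low}\|^2+(\lambda_a-g)\|x_-\|^2+2\|B^Tx_{\rm low}\|^2+2\|B^Tx_-\|^2\\&\le14\|x_{\rm low}\|^2+(\lambda_a-g/2)\|x_-\|^2\le(\lambda_a-g/2)\|x\|^2 .\end{aligned} \tag{7}$$

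A vector $x_0\in E_0$ equals $\xi_X\varphi_a$ on each cell $X$. Let $E_0'\subset E_0$ be the hyperplane $\xi_\oplus=0$, and take $x_0\in E_0'$. An active edge between non-output cells joins ports with the same value of $|\varphi_a|$, which is $\gtrsim24^{-3t}$. So $|\xi_X|$ changes by $\lesssim24^{3t}\|B^Tx_0\|$ across it. By connectivity, $|\xi_X|\lesssim24^{3t}\|B^Tx_0\|$ on every non-output cell.

The entry of $B^Tx_0$ on an edge (E3) is $\pm\varphi_a(u)(\xi_{\rm reader}-\rho_a\xi_{\rm output})$. Hence $|\xi_{\rm output}|\lesssim24^{4t}\|B^Tx_0\|$. Altogether, $\|B^Tx_0\|\ge\theta\|x_0\|$ on $E_0'$ for some $\theta\gtrsim24^{-4t}$.

For $x=x_0+x_+\in E_0'\oplus E_+$, (6) now gives
$$x^T(L-\lambda_aI)x\ge g\|x_+\|^2+\tfrac12\|B^Tx_0\|^2-\|B^Tx_+\|^2\ge2\gamma_0\|x\|^2, \tag{8}$$
where $\gamma_0=\min(g,\theta^2)/4\gtrsim24^{-8t}$. The dimensions of the spaces in (7) and (8) sum to $n-1$. By the min–max principle, the window $(\lambda_a-2\gamma_0,\lambda_a+2\gamma_0)$ contains at most one eigenvalue of $L$, counted with multiplicity.

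**Conclusion.** Since $16^{10}/24^8>9$, the residual in (5) divided by $\gamma_0$ is $\lesssim9^{-t}$, which is below 1. So $L$ has an eigenvalue within $\gamma_0$ of $\lambda_a$, and this eigenvalue is $\gamma_0$-isolated. The component of $\tilde v$ orthogonal to its eigenvector has norm $\lesssim9^{-t}$.

Let $\varphi_{a,j}$ be $\varphi_a$ placed on output $j$. These vectors are orthonormal, and $\tilde v$ is within $\lesssim16^{-t}$ of the unit vector $q^{-1/2}\sum_jF_{a,j}(z)\varphi_{a,j}$. Projecting $\tilde v$ onto the eigenvector and normalizing gives $v_a$, with error $\lesssim9^{-t}$. This error is at most $\delta$ for large $C_0$.

The windows for different $a$ are disjoint because $4\gamma_0\le g$. Finally, $\gamma_0\ge(\delta/\nu)^{C_1}$ for a suitable $C_1$. ∎

## VI. Proofs of Theorems 2 and 3

**Lemma 2 (Pseudorandom Program Families).** Let $s\le d^A$. There are a program family with $d$ switches and $q\le d$, and a distribution of $z$, such that $F(z)\in\{\pm1\}^{sq}$ is indistinguishable from uniform by circuits of size polynomial in $d$. One can take $q=\Omega(d)$ under Assumption 1, and $q=\lfloor d^{1-\alpha}\rfloor$ under Assumption 2.

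*Proof.* Suppose each entry of an $s\times q$ array is computed from a key by a branching program. Suppose also that, in each row, at most $d_l$ nodes in total read key bit $l$, where $\sum_ld_l\le d$. Reserve $d_l$ switches for bit $l$ and set them all to that bit. In each row, assign the nodes to distinct switches reserved for the bits they read, and point unused switches to a sink. This gives a program family that computes the array. It remains to construct a suitable array.

*Under Assumption 1.* Compose the generator a constant number of times to stretch $\kappa=\lfloor d^{1/3}\rfloor$ bits to at least $d^{A+1}$ bits. The result is pseudorandom by a hybrid argument and has constant locality $k_0$. Put $q=\lfloor d/2^{k_0+1}\rfloor$ and arrange $sq$ of the outputs in an array. Each is computed by a decision tree with fewer than $2^{k_0}$ inner nodes.

Permute each column independently and uniformly. In a given row, the number of nodes reading bit $l$ is a sum of $q$ independent terms in $[0,2^{k_0}]$. Its mean does not depend on the row, and these means sum over $l$ to at most $d/2$. By Hoeffding's inequality, it exceeds its mean by more than $2^{k_0}\sqrt{q\ln(2s\kappa)}$ with probability at most $(2s\kappa)^{-2}$. So some fixed arrangement avoids all $s\kappa$ such events. For that arrangement and large $d$,
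$$\sum_ld_l\le d/2+\kappa2^{k_0}\sqrt{q\ln(2s\kappa)}\le d .$$

*Under Assumption 2.* Let the key be a description of the sampled branching program, padded to a fixed size. It lists the nodes in topological order, using $O(\log\kappa)$ bits for each node's variable and successors. The array consists of the program's values at $sq$ fixed distinct inputs, so it is pseudorandom.

For a fixed input, the value is computed from the key by another branching program. Replace each node by a decision tree that reads the node's description and jumps to the appropriate successor, sending invalid descriptions to a sink. Both the size of this program and the key length are at most $\kappa^c$ for a constant integer $c$. Take $d_l=q\kappa^c$ and $\kappa=\lfloor d^{\alpha/(2c)}\rfloor$. Then $\sum_ld_l\le q\kappa^{2c}\le d$. ∎

**Proof of Theorem 2.** Round $s$ down to a power of two, which changes only constants. Apply Theorem 1 to the family of Lemma 2 with $\delta=\sigma\nu^{-3}$, so that $t=\Theta(\log d)$. Set
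$$K=sq,\qquad \mathcal G_{\rm act}=\mathcal G_z,\qquad x^*=s^{-1/2}\sum_av_a .$$
Items 1–3 follow. For $f\in\{\pm1\}^K$, define the unit vector
$$x(f)=K^{-1/2}\sum_{a,j}f_{a,j}\varphi_{a,j}.$$
Then $\|x^*-x(F(z))\|\le\sqrt s\,\delta$.

We may assume $m\le2K$, since otherwise (2) is trivial. We may also assume $\|\hat x\|\le1$, since projecting onto the unit ball cannot increase the error.

*Step 1: Replace $x^*$ by $x(F(z))$.* Fix $z$. By the chain rule, the Kullback–Leibler divergence between the two measurement transcripts is, in either design, at most
$$\frac{mns\delta^2}{2\sigma^2}=O(\nu^{-3}\log d)=o(1).$$
The loss lies in $[0,4]$ and is Lipschitz in the signal. By Pinsker's inequality, its expectation changes by $o(1)$.

*Step 2: Replace $F(z)$ by a uniform $f$.* Consider a circuit with the vectors $\varphi_{a,j}$ built in. Given $f$, it simulates the measurements of $x(f)$, runs the decoder, and accepts with probability $\|\hat x-x(f)\|^2/4$. Polynomially many bits of precision make the simulation error $o(1)$, and $n$ is polynomial in $d$. By Lemma 2, the expected loss again changes by $o(1)$.

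*Step 3: The uniform case.* Let $\mathcal T$ be the transcript, including the decoder's randomness. Each row $\Phi_i$ is independent of $f$ given the past, and $\mathbb E(\Phi_ix(f))^2\le\beta$. The Gaussian maximizes entropy for a given second moment, so the chain rule gives
$$I(f;\mathcal T)\le\tfrac m2\ln(1+\beta/\sigma^2).$$
The entries of $f$ are independent, so $\sum_{a,j}I(f_{a,j};\mathcal T)\le I(f;\mathcal T)$. Pinsker's inequality gives $\mathbb E\big(\mathbb E[f_{a,j}\mid\mathcal T]\big)^2\le2I(f_{a,j};\mathcal T)$. The posterior mean minimizes the squared error, and therefore
$$\mathbb E\|\hat x-x(f)\|^2\ge1-\frac1K\sum_{a,j}\mathbb E\big(\mathbb E[f_{a,j}\mid\mathcal T]\big)^2\ge1-\frac{m\ln(1+\beta/\sigma^2)}K .$$
Together with Steps 1 and 2, this proves (2). ∎

**Proof of Theorem 3.** First let $f$ be uniform. For any unit vector $v$, Hoeffding's inequality gives $\Pr[\langle v,x(f)\rangle\ge0.2]\le e^{-K/50}$.

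The algorithm has at most $n^{2d'+s'}$ possible outputs. For each, the unit sphere in the range of $P$ has a $\frac12$-net of size at most $5^{s'}$. If $\|Px(f)\|\ge0.4$, some net point has inner product at least $0.2$ with $x(f)$. The probability that this happens for any possible output is at most
$$\exp\big(2(s'+d')\ln n-K/50\big)\le e^{-K/100}.$$

Now consider the following test. Given $f$, it runs the algorithm on $x(f)+\eta$, computes $\|Px(f)\|$ to within $0.01$, and accepts if the result exceeds $0.45$. It has polynomial size: distinct eigenvalues of an $n$-node Laplacian are at least $2^{-\mathrm{poly}(n)}$ apart, so eigenvectors of simple eigenvalues can be approximated in polynomial time.

The test accepts a uniform $f$ with probability $o(1)$. By Lemma 2, it also accepts $F(z)$ with probability $o(1)$. The laws of $x^*+\eta$ and $x(F(z))+\eta$ have divergence at most $s\delta^2/(2\sigma^2)=o(1)$, and $\|x^*-x(F(z))\|=o(1)$. Hence $\Pr[\|Px^*\|\ge1/2]=o(1)$. ∎

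## VII. Proof of Theorem 4

**Lemma 3 (Approximation by the Model).** If $x^*$ has type $(s,b,\gamma)$, some $\bar x\in\mathcal M$ satisfies $\|x^*-\bar x\|\le\epsilon\|x^*\|/\sqrt n$.

*Proof.* Let $Z$ be the union of the at most $b$ real intervals spanned by the eigenvalues in the runs of $S$. We partition the nominal eigenvalues by their distance from $Z$.

The points at distance less than $\gamma$ form at most $b$ intervals, which together contain at most $s$ actual eigenvalues. The matrix $L_{\rm act}-L_{\rm nom}$ has rank at most $\omega$, so by interlacing the eigenvalue count of each interval changes by at most $2\omega$. These intervals thus contain at most $s+2b\omega$ nominal eigenvalues. Cut their indices into at most $s/(\ell\omega)+3b$ intervals, each of size at most $\ell\omega$.

Both spectra lie in $[0,n]$. For each integer $0\le i\le\log_2(n/\gamma)$, the points at distance in $[2^i\gamma,2^{i+1}\gamma)$ from $Z$ split into at most $2b$ intervals of length at most $2^i\gamma$. Each gives an interval of indices. Altogether we have partitioned $[n]$ into at most $k$ intervals $I$. Let $U\subset\mathcal M$ be the sum of their spaces $\mathcal K_I$.

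Let $v$ be a unit eigenvector of $L_{\rm act}$ indexed by $S$, with eigenvalue $\lambda$. If $|I|\le\ell\omega$, then $P_Iv\in\mathcal K_I$. Otherwise $I$ comes from a real interval of the second kind. Let $\zeta_0$ be its centre, and put
$$p(\zeta)=\Big(\frac{\zeta-\zeta_0}{\lambda-\zeta_0}\Big)^{\ell}.$$
Then $p(\lambda)=1$, and $|p|\le2^{-\ell}$ on that interval. The eigenvalue equation gives
$$(L_{\rm nom}-\lambda)P_Iv=P_I(L_{\rm nom}-L_{\rm act})v\in\operatorname{range}(P_IB_\Omega).$$
The polynomial $1-p(\zeta)$ is $(\zeta-\lambda)$ times a polynomial of degree $\ell-1$. Hence $P_Iv-p(L_{\rm nom})P_Iv\in\mathcal K_I$, and $P_Iv$ is within $2^{-\ell}\|P_Iv\|$ of $\mathcal K_I$.

Summing squares over $I$ shows that $v$ is within $2^{-\ell}$ of $U$. Since $x^*$ combines at most $n$ orthonormal vectors of this kind, it is within $\sqrt n\,2^{-\ell}\|x^*\|\le\epsilon\|x^*\|/\sqrt n$ of $U$. ∎

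We now prove Theorem 4. The set $\mathcal M$ is a union of at most $n^{2k}$ subspaces, each of dimension at most $k\ell\omega$. Since $\ln n\le\ell$, the hypothesis on $m$ lets us apply (1) to all sums of three of them. With probability $1-e^{-\Omega(m)}$ we also have $\|\Phi\|\le3\sqrt{mn}$ and $\|\eta\|\le2\sigma\sqrt m$. By Lemma 3,
$$y=\Phi\bar x+e,\qquad \|e\|/\sqrt m\le3\epsilon\|x^*\|+2\sigma .$$

The rest is the standard argument for projected gradient descent. Let $x$ and $x'$ be consecutive iterates, and let $U$ be a sum of three model subspaces that contains $x$, $x'$ and $\bar x$. Expanding $\|x'-\tilde x\|^2\le\|\bar x-\tilde x\|^2$ gives
$$\|x'-\bar x\|^2\le2\langle\tilde x-\bar x,\,x'-\bar x\rangle .$$
We have $\tilde x-\bar x=(I-m^{-1}\Phi^T\Phi)(x-\bar x)+m^{-1}\Phi^Te$. So (1) yields
$$\|x'-\bar x\|\le2\|P_U(\tilde x-\bar x)\|\le\tfrac12\|x-\bar x\|+\sqrt5\,\|e\|/\sqrt m .$$
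After $\ell$ iterations,
$$\|\hat x-x^*\|\le2^{-\ell}\|\bar x\|+2\sqrt5\,\|e\|/\sqrt m+\|\bar x-x^*\|\le C(\epsilon\|x^*\|+\sigma).$$
Working with polynomially many bits adds only an exponentially small term at each step of this contraction. The decoder is therefore efficient in the sense of Sec. II. ∎
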